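# A SHORT PROOF OF THE DYER–WOLSEY THEOREM ON SINGLE MACHINE SEQUENCING WITH RELEASE DATES

Claude

*Autonomous unpublished manuscript*

For the problem of minimising the weighted sum of start times on one machine with release dates, Dyer and Wolsey (1990) considered the relaxation in which the first $s$ jobs are enumerated and the others follow Smith's rule. They showed that it is solved by a linear program, writing out the proof for $s=2$. We prove this for every $s$ in a few lines, by subtracting an average of schedules from a feasible point. No schedule has to be evaluated.

We also describe the polyhedra obtained by eliminating the ordering variables for every $s$, and the enumeration variables for $s=1$.

## 1. Introduction

In this paper we give a simpler proof of the theorem of Dyer and Wolsey [4, Theorem 2.8] that each relaxation in their enumeration hierarchy is solved by a linear program. The only earlier proof known to us is theirs. It uses a closed formula for the cost of each schedule, expands the constraints, and regroups the sums until the coefficient of each enumeration variable matches that formula. The calculation is carried out for $s=2$. The conclusion also uses an integer programming reformulation, which is stated without proof.

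None of these steps is needed. The enumeration variables of a feasible point define an average of schedules. When this average is subtracted from the point, everything that depends on $s$ or on the release dates cancels. What remains is a sum of nonnegative terms, one for each pair of jobs.

Grouping terms by pairs is the interchange argument of Smith [9], and it also appears in [4]. For linear ordering formulations in general, see Queyranne and Schulz [8]. Averaging solutions that share their tight constraints is a familiar idea from work on unions of polyhedra; see Balas [1], Blair [2], Jeroslow [6], and Vielma [10, Section 5.1]. Our contribution is to use it in place of the calculation in [4]. No result from these papers is assumed.

In Section 2 we state and prove the theorem, and point out a misprint in one definition in [4]. In Section 3, which is not needed for the theorem, we derive the two projections.

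## 2. The relaxations and their linear programs

The jobs $N=\{1,\dots,n\}$ are to be processed without interruption on one machine, which is available from time $0$. Job $k$ has release date $r_k\ge 0$, processing time $p_k>0$ and weight $w_k\ge 0$. The cost of a vector $t$ of start times is $wt=\sum_k w_kt_k$. We number the jobs so that

$$w_1/p_1\ge w_2/p_2\ge\cdots\ge w_n/p_n,$$

and fix an integer $s$ with $0\le s\le n$.

**Notation.** (i) $I_s$ is the set of sequences $\sigma=(j_1,\dots,j_s)$ of $s$ distinct jobs. Sums over $\sigma$ run over $I_s$ unless otherwise indicated.

(ii) The *schedule of* $\sigma$ first processes $j_1,\dots,j_s$ in this order, each as early as the machine and its release date allow. The other jobs follow in increasing order of index, without idle time and without regard to their release dates.

(iii) In this schedule, $t^\sigma_k$ is the start time of job $k$, and $b^\sigma_k$ is the total idle time before it starts. For $i\ne k$, we set $\delta^\sigma_{ik}=1$ if $i$ precedes $k$, and $\delta^\sigma_{ik}=0$ otherwise.

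(iv) For $i\ne k$, $Q_{ik}$ is the set of $\sigma\in I_s$ in which $i$ occurs and $k$ occurs later or not at all.

The relaxation is

$$(R_s)\qquad \underline z_s=\min\{wt^\sigma:\ \sigma\in I_s\},$$

and the linear program $(P_s)$ is to minimise $wt$ subject to

$$t_k\ge\sum_\sigma b^\sigma_k y_\sigma+\sum_{i\ne k}p_i\delta_{ik}\qquad\text{for } k\in N,\tag{1a}$$

$$\sum_\sigma y_\sigma=1,\tag{1b}$$

$$\delta_{ik}\ge\sum_{\sigma\in Q_{ik}}y_\sigma\qquad\text{for } i\ne k,\tag{1c}$$

$$\delta_{ik}+\delta_{ki}=1\qquad\text{for } i\ne k,\tag{1d}$$

$$t,\ \delta,\ y\ge 0.\tag{1e}$$

Before job $k$ starts, the machine is either idle or processing a predecessor of $k$. Thus

$$t^\sigma_k=b^\sigma_k+\sum_{i\ne k}p_i\delta^\sigma_{ik}.\tag{2}$$

Also, a job can precede one of smaller index only if it belongs to $\sigma$. Thus

$$\sigma\in Q_{ik}\ \text{ implies }\ \delta^\sigma_{ik}=1,\quad\text{and the converse holds when } i>k.\tag{3}$$

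**Theorem 2.1** (Dyer and Wolsey). *For every $s$ with $0\le s\le n$, the linear program $(P_s)$ solves $(R_s)$. That is, its optimal value is $\underline z_s$, and in any optimal solution every $\sigma$ with $y_\sigma>0$ is optimal for $(R_s)$.*

**Proof.** By (2) and (3), each point $(t^\sigma,\delta^\sigma)$ is feasible with $y_\sigma=1$. So the optimal value is at most $\underline z_s$.

Now take any feasible $(t,\delta,y)$, and let

$$\bar t=\sum_\sigma y_\sigma t^\sigma,\qquad \varepsilon=\delta-\sum_\sigma y_\sigma\delta^\sigma .$$

Then

$$\begin{aligned}
t_k-\bar t_k&\ge\textstyle\sum_{i\ne k}p_i\varepsilon_{ik} &&\text{by (1a) and (2)},\\
\varepsilon_{ki}&=-\varepsilon_{ik} &&\text{by (1b) and (1d)},\\
\varepsilon_{ik}&\ge 0\quad\text{for } i>k &&\text{by (1c) and (3)}.
\end{aligned}$$

As $w_kp_i\ge w_ip_k$ for $i>k$, it follows that

$$wt-w\bar t\ \ge\ \sum_k\sum_{i\ne k}w_kp_i\,\varepsilon_{ik}\ =\ \sum_{i>k}(w_kp_i-w_ip_k)\,\varepsilon_{ik}\ \ge\ 0 .$$

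Hence $wt\ge\sum_\sigma y_\sigma\,wt^\sigma\ge\underline z_s$. If $wt=\underline z_s$, then $wt^\sigma=\underline z_s$ whenever $y_\sigma>0$. □

The points $(t^\sigma,\delta^\sigma)$ come from sequences. So requiring $y$ to be integral and $\delta$ to be a linear order leaves the value unchanged, which gives the integer programming reformulation [4, Proposition 2.7]. The case $s=0$ gives Smith's rule, since every schedule with nonnegative start times yields a feasible point of $(P_0)$.

**Remark 2.2.** In [4] the coefficient $b^\sigma_k$ is written as $r_{j_1}+\beta^k_{j_1j_2}+\cdots+\beta^k_{j_1\dots j_s}$. Here $\beta^k_{j_1\dots j_q}$ is either zero or the idle time immediately before $j_q$. The proof in [4] counts this idle time when $k\notin\{j_1,\dots,j_{q-1}\}$, and the sum is then exactly our $b^\sigma_k$.

The displayed definition in [4] has $k\notin\{j_1,\dots,j_s\}$ instead, which must be a misprint. To see this, take $n=3$, $s=2$, $p=w=(1,1,1)$ and $r=(0,10,10)$. Then $\underline z_2=21$, whereas the literal definition would allow $t=(0,1,11)$, of cost $12$, with $\sigma=(1,2)$.

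## 3. Projected representations

Let $X_s$ be the polyhedron defined by (1a)–(1e). It depends neither on $w$ nor on the numbering of the jobs.

First we eliminate $\delta$, using the same average $\bar t$ together with the greedy argument of Edmonds [5]. The case $s=0$ is the scheduling polyhedron of Queyranne [7]. For $S\subseteq N$ and $\sigma\in I_s$, let

$$f_\sigma(S)=\sum_{i,k\in S:\ i<k}p_ip_k+\sum_{k\in S}p_k\Big(b^\sigma_k+\sum_{i\notin S:\ \sigma\in Q_{ik}}p_i\Big).$$

**Theorem 3.1.** *For every $s$ with $0\le s\le n$, $\operatorname{proj}_{t,y}(X_s)$ is described by $y\ge0$, (1b) and*

$$\sum_{k\in S}p_kt_k\ge\sum_\sigma f_\sigma(S)\,y_\sigma\qquad\text{for all } S\subseteq N.\tag{4}$$

**Proof.** Multiply (1a) by $p_k$ and sum over $k\in S$. Applying (1d) to the pairs within $S$, (1c) to the terms with $i\notin S$, and then (1b), we obtain (4).

Conversely, let $(t,y)$ satisfy the stated system, and put

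$$T=\{t':(t',y)\in\operatorname{proj}_{t,y}(X_s)\}.$$

This polyhedron contains $\bar t=\sum_\sigma y_\sigma t^\sigma$, whichever numbering of the jobs is used to define the schedules. It also satisfies $T+\mathbb R^n_+\subseteq T$. So if $t\notin T$, there is a vector $w\ge0$ with $wt<wt'$ for all $t'\in T$.

Number the jobs so that the ratios $\rho_k=w_k/p_k$ are nonincreasing, and put $\rho_{n+1}=0$. For $S=\{1,\dots,m\}$ we have $i>k$ whenever $i\notin S$ and $k\in S$. Hence (2) and (3) give $\sum_{k\le m}p_kt^\sigma_k=f_\sigma(S)$, and (4) becomes $\sum_{k\le m}p_k(t_k-\bar t_k)\ge0$. Therefore

$$wt-w\bar t=\sum_{m=1}^n(\rho_m-\rho_{m+1})\sum_{k\le m}p_k(t_k-\bar t_k)\ge0,$$

contradicting $\bar t\in T$. □

For $s=1$ and $\sigma=(j)$ we have $b^\sigma_k=r_j$ for all $k$, and $\sigma\in Q_{ik}$ exactly when $i=j$. Theorem 3.1 then reduces to [4, Theorem 3.4].

Next we eliminate $y$ when $s=1$, which gives [4, Theorem 3.1]. In place of the list of extreme rays used there, we apply the greedy rule for the continuous knapsack problem (Dantzig [3]). We write $x^+=\max\{x,0\}$.

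**Theorem 3.2.** *For $n\ge2$, $\operatorname{proj}_{t,\delta}(X_1)$ is described by $t,\delta\ge0$, (1d) and*

$$\sum_i\delta_{i,\alpha(i)}\ge1,\qquad t_j-\sum_{i\ne j}p_i\delta_{ij}\ge r_k-\sum_i(r_k-r_i)^+\delta_{i,\alpha(i)},\tag{5}$$

*for all $j,k\in N$ and all maps $\alpha:N\to N$ without a fixed point.*

**Proof.** Given $t,\delta\ge0$ satisfying (1d), let

$$u_i=\min_{k\ne i}\delta_{ik},\qquad \theta=\min_j\Big(t_j-\sum_{i\ne j}p_i\delta_{ij}\Big).$$

The point lies in the projection if and only if some $y$ satisfies $0\le y\le u$, $\sum_iy_i=1$ and $\sum_i r_iy_i\le\theta$. The system (5) says that $\sum_iu_i\ge1$ and that $\theta\ge r_k-\sum_i(r_k-r_i)^+u_i$ for all $k$.

Whenever $0\le y\le u$ and $\sum_iy_i=1$, we have

$$\sum_ir_iy_i=r_k-\sum_i(r_k-r_i)y_i\ \ge\ r_k-\sum_i(r_k-r_i)^+u_i,\tag{6}$$

so (5) is necessary.

Conversely, suppose (5) holds. Starting from $y=0$, raise each $y_i$ towards $u_i$, in nondecreasing order of release date, until the total is $1$. Let $k$ be the last job used. Then $y_i=u_i$ if $r_i<r_k$, and $y_i=0$ if $r_i>r_k$. So (6) is an equality for this $k$, and $\sum_ir_iy_i\le\theta$. □

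## 4. Concluding remarks

The proof of Theorem 2.1 uses only properties (2) and (3) of the schedules. It therefore applies unchanged when $I_s$ is replaced by any nonempty set of initial sequences, possibly of different lengths, such as the open nodes of an enumeration tree. It also shows that the constraints (1c) with $i<k$ can be dropped without changing the optimal value.
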